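# Exact Equilibria by Level Repulsion in Large Latent Space Alignment Games with Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In latent space alignment over a MIMO interference network, every link chooses a linear transceiver that minimizes a weighted mean squared error. This game is not concave, and it can lack a pure Nash equilibrium even under arbitrarily weak interference. We prove that fading removes the obstruction in large networks. Consider $L$ links of fixed dimension whose direct channel matrices have independent, unstructured complex Gaussian components, as in Rician fading with one channel use. Let the cross channels be arbitrary fixed matrices with power gains of order $1/L$, so that the aggregate interference may be any constant multiple of the signal and of the noise. Then, for all semantic weights, an exact pure equilibrium exists with probability at least $1-L^{-1/2+o(1)}$. No contraction, monotonicity or symmetry is assumed. The reason is that best responses jump only where singular values coincide, which is a condition of codimension three. With diagonal fading the conclusion fails. Under the same assumptions, semantic water-filling reaches equilibrium to any prescribed accuracy when it is coordinated through a bounded number of network-wide averages.

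## I. Introduction

Agents that are trained separately represent the same data in different latent spaces. When they communicate over a shared wireless medium, each link must translate between two such spaces while coping with the interference of the other links. Di Poce, Merluzzi, Calvanese Strinati and Di Lorenzo [1] model this task as a game among linear MIMO transceivers. The best response is a *semantic water-filling*: the most relevant latent direction goes on the strongest channel eigenmode, the next on the second strongest, and so on. The basic question is whether all links can play this response at once.

The existence argument of [1] takes the power vectors as the strategies. However, the transmit directions also react to interference. When two eigenmodes exchange order, they exchange latent directions, and the transmit covariance jumps. The transceiver game can therefore have no equilibrium at all (Proposition 1). This paper shows that in large networks with fading, the jumps are avoided with high probability, however strong the aggregate interference is.

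**Related works.** The MIMO rate game is concave, so it always has an equilibrium, and uniqueness and convergence are known under contraction or monotonicity conditions [2], [3]. Concavity is lost under beamforming or stream constraints, which are studied in [4]–[6], and under unequal error weights.

For non-concave games, pure equilibria exist with a continuum of players [7]. With finitely many players of small influence, the general results give *approximate* pure equilibria [8]–[10]. The distinction matters: large games with independent random payoffs have approximate pure equilibria, yet can lack exact ones with probability bounded away from zero [11]. Harsanyi's purification [12] is exact, but its perturbations are private and its equilibria are Bayesian. We seek exact pure equilibria of the finite game for the realized channels.

Several of our tools are classical. The single-link optimum goes back to Lee and Petersen [13], and the codimension of eigenvalue crossings to von Neumann and Wigner [14]. Separating a few dominant directions from a contracting remainder is a Lyapunov–Schmidt reduction, used for algorithms in [15]. Our treatment of degenerate fixed points by Taylor polynomials and semialgebraic covering follows Yomdin's quantitative Sard theory [16], [17].

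**Contributions.** We assume fixed link dimensions, independent unstructured Gaussian fading on the direct channels, and cross gains of order $1/L$.

- *i)* We prove that an exact pure equilibrium exists with probability $1-L^{-1/2+o(1)}$, uniformly over cross channels and semantic weights, at every fixed level of aggregate interference. In fact, every fixed point of the convexified best response is then a pure equilibrium (Theorem 1). The result also holds for rate games with stream constraints.
- *ii)* We show that each equilibrium is determined by a bounded number of network-wide averages. When these are held at their equilibrium values, water-filling converges geometrically from any starting point (Theorem 2).
- *iii)* We show that existence can fail with diagonal fading, with a channel repeated over two uses, and with a few fixed-strength interferers per link (Propositions 1 and 2).

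**Outline.** Section II gives the model, and Section III states the main theorem. Section IV studies one fading link, Section V reduces the network to finitely many variables, and Section VI proves existence. Section VII treats the algorithm, Section VIII gives the counterexamples, and Section IX concludes.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. A *profile* is a tuple $Z=(Z_1,\dots,Z_L)$ of Hermitian matrices. We set
$$\langle Z,Z'\rangle=\frac1L\sum_l\operatorname{tr}(Z_lZ_l'),\qquad \|Z\|_p=\Big(\frac1L\sum_l|Z_l|^p\Big)^{1/p},\qquad \|Z\|_\infty=\max_l|Z_l|,$$
so that $\|Z\|_1\le\|Z\|_2\le\|Z\|_\infty$. Positive constants $C,c$ may change from line to line. They depend only on the parameters $N,\Gamma$ below and, from Section V-B on, on an exponent $\epsilon$.

## II. System Model

We use the model of [1] with $L\ge3$ links. Each link has $n$ admissible transmit dimensions and $N$ receive dimensions, where $2\le n\le N$. These count antennas times channel uses. Null constraints toward primary users are imposed by working in an orthonormal basis of the admissible subspace. Power budgets and noise levels are absorbed into the channels.

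Link $l$ applies a pre-equalizer $F_l\in\mathbb C^{n\times d_l}$ to a whitened latent vector. Its covariance $Q_l=F_lF_l^H$ satisfies $\operatorname{tr}Q_l\le1$. The direct channel is $H_l\in\mathbb C^{N\times n}$, and $H_{j,l}$ is the channel from transmitter $j$ to receiver $l$. Latent vectors of different links are independent, so the interference-plus-noise covariance is
$$R_l(Q)=I+\sum_{j\ne l}H_{j,l}Q_jH_{j,l}^H .\tag{1}$$

Let $P_l\neq0$ be the cross-covariance between the target and transmitted latent vectors. With the Wiener equalizer, the alignment error is a constant minus the payoff
$$p_l=\operatorname{tr}\Big\{P_l^HP_l\big[I-(I+F_l^HH_l^HR_l^{-1}H_lF_l)^{-1}\big]\Big\}.\tag{2}$$
A *pure Nash equilibrium* is a tuple $(F_l)$ in which each $F_l$ is a global maximizer of (2), given the others. The matrices $P_l$ are arbitrary and deterministic.

Fix any $\Gamma\ge1$. We make two assumptions.

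- **A1)** *Fading direct links:* $H_l=M_l+\tau_lG_l$, where $M_l,\tau_l$ are deterministic, $\|M_l\|\le\Gamma$ and $1/\Gamma\le\tau_l\le\Gamma$. All entries of $G_1,\dots,G_L$ are independent $\mathcal{CN}(0,1)$.
- **A2)** *No dominant interferer:* the cross channels are deterministic. The numbers $a_{jl}=L\|H_{j,l}\|^2$, with $a_{ll}=0$, satisfy for all $j,l$
$$\frac1L\sum_i a_{il}^2\le\Gamma^2,\qquad \frac1L\sum_i a_{ji}^2\le\Gamma^2,\qquad a_{jl}\le\Gamma\log L .$$

Assumption A2 holds whenever $\|H_{j,l}\|^2\le\Gamma/L$. For suitable $\Gamma$, it also holds with probability $1-O(1/L)$ for independent Rician cross links of power $O(1/L)$, on which one can condition. It implies $I\preceq R_l\preceq(1+\Gamma)I$.

Assumption A1 covers Rician and Rayleigh fading with one channel use. A channel $I_K\otimes\bar H$ repeated over $K>1$ uses does not satisfy it. It does satisfy A1 after an unstructured Gaussian perturbation of any fixed size, and our results then concern the perturbed game.

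## III. Problem Formulation

Fix a link, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $P_l$, padded with zeros. The payoff depends on the channels through $X=R_l^{-1/2}H_l$. Let $t_1\ge\dots\ge t_n$ be the singular values of $X$, and define the gap
$$\gamma(X)=\min_{m<n}(t_m-t_{m+1}).$$
The link is *tied* if $\gamma(X)=0$. The semantic water-filling powers are
$$\varphi_m=\frac{[\theta\sigma_mt_m-1]_+}{t_m^2},\qquad \sum_{m=1}^n\varphi_m=1,\tag{3}$$
where the second equation determines $\theta>0$, and $\varphi_m=0$ if $t_m=0$.

**Lemma 1.**

*(i) If $X$ has full column rank, the covariances of the best responses are exactly the matrices $\sum_m\varphi_mv_mv_m^H$, where $(v_m)$ is an orthonormal basis with $X^HXv_m=t_m^2v_m$.*

*(ii) On $\{\gamma>0\}$ this formula defines a single matrix $b(X)$, which is semialgebraic in $(\sigma,X)$. The map $b$ is locally Lipschitz, with local constant at most $C(1+|X|)^6/\gamma(X)$, uniformly in $\sigma$.*

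*Proof.* See Appendix A. ∎

Let $\mathcal B(X)$ be the convex hull of the covariances in (i). It depends on $X$ only through $X^HX$. Call a profile $Q$ a *relaxed equilibrium* if
$$Q_l\in\mathcal B\big(R_l(Q)^{-1/2}H_l\big)\quad\text{for every }l .$$

Almost surely every $H_l$ has full column rank. The correspondence above then has a closed graph, by the maximum theorem. Its values are nonempty compact convex sets of positive semidefinite matrices of unit trace. By Kakutani's theorem, a relaxed equilibrium exists. If no link is tied there, it is the covariance profile of a pure Nash equilibrium.

**Theorem 1.** *For all $N$, $\Gamma$ and $\eta>0$, there is $C=C(N,\Gamma,\eta)$ such that the following holds under A1 and A2. With probability at least $1-CL^{-1/2+\eta}$, no link is tied at any relaxed equilibrium. In particular, the game has a pure Nash equilibrium.*

At a *fixed* profile, some link has a gap below $\rho$ with probability $O(L\rho^3)$. Interference fluctuates on the scale $\rho\approx L^{-1/2}$, which explains the exponent. The difficulty is that the equilibria depend on the fading, and that they may be numerous and degenerate.

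**Remark 1.** The proof uses the payoffs only through Lemma 1. Appendix A also proves that lemma for the rate $\log\det(I+F_l^HH_l^HR_l^{-1}H_lF_l)$ with any prescribed number $d_l$ of streams. Theorem 1 therefore holds for stream-constrained rate games, including single-beam games.

## IV. Semantic Water-filling under Fading

We use standard properties of semialgebraic sets [18], together with the following covering bound [17, Cor. 5.7]; see also [19, Th. 2.6].

**Fact 1.** *Let $\{\mathcal Z_\theta\}$ be a semialgebraic family of subsets of $\mathbb R^\nu$, each of dimension at most $\nu-j$. There is a constant $C$, depending only on the family, with the following property. For $0<h\le a$, the points of any ball of radius $a$ that lie within distance $h$ of $\mathcal Z_\theta$ can be covered by $C(a/h)^{\nu-j}$ balls of radius $h$. For every $h>0$, these points have volume at most $Ca^{\nu-j}h^j$.*

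It is convenient to define responses to every Hermitian $R$. Fix a smooth function $\chi$ with values in $[0,1]$ and compact support in the positive definite cone. Let it equal $1$ on
$$\mathcal R=\{R:\ \tfrac12I\preceq R\preceq(\Gamma+2)I\}.$$
Put $S(R)=\big(\chi(R)R+(1-\chi(R))I\big)^{-1/2}$, so that $S(R)=R^{-1/2}$ on $\mathcal R$. The matrices $S(R)$ and $S(R)^{-1}$ are bounded, as are the derivatives of $S$ of each order. Using the weights of link $l$, define
$$\mathcal B_l(R)=\mathcal B(S(R)H_l),\qquad B_l(R)=b(S(R)H_l),\qquad \bar B_l(R)=\mathbb E\,B_l(R).$$

The density of $X=S(R)H_l$, and each of its derivatives in $R$, is bounded by $Ce^{-c|X|^2}$. Since $|b|\le1$, the mean response $\bar B_l$ is smooth, and its derivatives of each order are uniformly bounded. The next lemma controls the random response.

**Lemma 2.** *There is $C_0=C_0(N,\Gamma)$ with the following properties. Fix a link $l$ and a Hermitian matrix $\bar R$. Put $X=S(\bar R)H_l$ and*
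$$w=C_0(1+|X|)^7/\gamma(X).\tag{4}$$

*(i) If $|R-\bar R|\le1/w$, the link is not tied at $R$. Moreover, $|\tilde Q-B_l(R)|\le w|\tilde R-R|$ for every Hermitian $\tilde R$ and every $\tilde Q\in\mathcal B_l(\tilde R)$.*

*(ii) $\Pr(w>s)\le Cs^{-3}$ for all $s>0$.*

*(iii) Let $0<\rho\le1$. If $w>1/\rho$, put $D=0$ and $e=2$. Otherwise, let $D$ be the derivative $B_l'(\bar R)$, which exists almost surely, and put*
$$e=\sup_{|\Delta|\le\rho}|B_l(\bar R+\Delta)-B_l(\bar R)-D\Delta| .$$
*Then $\|D\|\le w$, $e\le2$, $\mathbb Ee\le C\rho^2$ and $\|\mathbb ED-\bar B_l'(\bar R)\|\le C\rho$.*

*Proof.* See Appendix B. ∎

Part (ii) expresses level repulsion. It shows that the sensitivity $w$ has a finite second moment, although $B_l$ may be discontinuous.

## V. Finite-Dimensional Reformulation

### A. Splitting the Interference Operator

For profiles with unit traces, (1) reads $R(Q)=R^\circ+JQ$, where
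$$R_l^\circ=I+\frac1n\sum_{j\neq l}H_{j,l}H_{j,l}^H,\qquad (JZ)_l=\sum_{j\ne l}H_{j,l}\Big(Z_j-\frac{\operatorname{tr}Z_j}{n}I\Big)H_{j,l}^H .$$
The $(l,j)$ block of $J$ has norm at most $a_{jl}/L$. By A2 and the Minkowski and Cauchy–Schwarz inequalities,
$$\|JZ\|_2\le\Gamma\|Z\|_1,\qquad \|JZ\|_\infty\le\Gamma\min\{\|Z\|_2,\ \log L\,\|Z\|_1\}.\tag{5}$$
The same bounds hold for the adjoint $J^*$. The squared singular values of $J$ sum to at most $n^2\Gamma^2$.

By Lemma 2(ii), we can choose $w_0=w_0(N,\Gamma)$ such that, for every link and every $\bar R$,
$$\|\bar B_l'(\bar R)\|\le w_0,\qquad \mathbb E\big[w^2\mathbf 1\{w>w_0\}\big]\le\frac1{32\Gamma^2}.\tag{6}$$
Put $\kappa=1/(4w_0)$. Let $E_1,\dots,E_k$ be orthonormal right singular vectors of $J$ for the singular values exceeding $\kappa$. Then
$$k\le k_0:=N^2\Gamma^2/\kappa^2,$$
and $k_0$ does not depend on $L$. Define
$$VZ=(\langle E_a,Z\rangle)_{a\le k},\qquad Ux=\sum_ax_aJE_a,\qquad J_1=J-UV .$$

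Each $E_a$ is an eigenvector of $J^*J$, so (5) gives $\|E_a\|_\infty\le\Gamma/\kappa$. The operator $J_1$ equals $J$ preceded by an orthogonal projection, and also $J$ followed by one. Hence
$$\begin{aligned}
&\|Ux\|_\infty\le\Gamma|x|,\qquad |VZ|\le\min\{\|Z\|_2,\ C\|Z\|_1\},\\
&\|J_1Z\|_2\le\min\{\kappa\|Z\|_2,\ \Gamma\|Z\|_1\},\\
&\|J_1Z\|_\infty\le\min\{\Gamma\|Z\|_2,\ C\log L\,\|Z\|_1\}.
\end{aligned}\tag{7}$$

For $x\in\mathbb R^k$, define the deterministic profile $\bar R(x)$ and the vector $f(x)$ by
$$\bar R(x)=R^\circ+Ux+J_1\bar B(\bar R(x)),\qquad f(x)=V\bar B(\bar R(x))-x.\tag{8}$$
Here $\bar B$ acts link by link. The first equation is a contraction in $\|\cdot\|_2$ with constant $\kappa w_0=1/4$. It has a unique solution, which is smooth in $x$.

For each multi-index $\alpha\neq0$, we have $\|\partial^\alpha\bar R\|_\infty\le C_\alpha$. To see this, differentiate (8):
$$\partial^\alpha\bar R=J_1\bar B'(\bar R)\,\partial^\alpha\bar R+Y_\alpha .$$
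The term $Y_\alpha$ involves only lower derivatives of $\bar R$, so $\|Y_\alpha\|_\infty\le C_\alpha$ by induction and (7). The contraction bounds $\|\partial^\alpha\bar R\|_2$, and the last line of (7) then bounds $\|\partial^\alpha\bar R\|_\infty$. It follows that the derivatives of $f$ of each positive order are bounded independently of $L$.

### B. Linearization

Fix $0<\epsilon<1/4$, assume that $L$ is large, and set
$$r=L^{-1/2},\qquad \rho=L^{-1/2+\epsilon}.$$
Then $\rho^2\le r$. Call a quantity *negligible* if it is $O(L^{-A})$ for every $A$, uniformly in the network and in the points $x_0,u$ used below.

Fix $x_0\in\mathbb R^k$ and write $\bar R=\bar R(x_0)$. Let $w_l,D_l,e_l$ be the variables of Lemma 2 at $\bar R_l$. They are independent across links. Call link $l$ *critical at $x_0$* if $w_l>1/\rho$, and put $\bar w_l=w_l\mathbf 1\{w_l\le1/\rho\}$.

**Lemma 3.** *There are an event $\mathcal E(x_0)$, whose complement has negligible probability, and a random vector $\xi\in\mathbb R^k$, such that on $\mathcal E(x_0)$ we have $|\xi|\le Cr\log L$ and the following.*

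*(i) If $|Z_l|\le\bar w_l|\Delta_l|$ for all $l$, then $\|J_1Z\|_2\le\frac12\|\Delta\|_2$ and $\|Z\|_1\le C\|\Delta\|_2$.*

*(ii) Suppose that $|y-x_0|\le2r$, that $Q_l\in\mathcal B_l(R_l)$ for all $l$, and that*
$$\|R-R^\circ-Uy-J_1Q\|_\infty\le\rho^2 .\tag{9}$$
*Then $\|R-\bar R\|_\infty\le Cr\log^2L$ and, for a constant $C_2$,*
$$|VQ-y-f(y)-\xi|\le C_2\rho^2 .\tag{10}$$

The same vector $\xi$ serves for all $y,Q,R$ in (ii).

*Proof.* Put $\zeta=B(\bar R)-\bar B(\bar R)$ and $\zeta^a=(D-\bar B'(\bar R))\,\partial_a\bar R(x_0)$, where $D$ acts link by link. Let $\mathcal E(x_0)$ be the event that every $H_l$ has full column rank, these quantities are defined, and

- (E1) $\|J_1\zeta\|_\infty+|V\zeta|\le r\log L$;
- (E2) $\frac1L\sum_le_l\le C\rho^2$;
- (E3) $\frac1L\sum_l\bar w_l^2\mathbf 1\{\bar w_l>w_0\}\le1/(16\Gamma^2)$;
- (E4) $\|J_1\zeta^a\|_\infty+|V\zeta^a|\le C\rho$ for all $a\le k$.

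We use Bernstein's inequality. Take $L$ independent centered variables, bounded by $\beta$, with average variance at most $v$. Their average exceeds $s$ in modulus with probability at most $2\exp(-Ls^2/(2v+\beta s))$.

By (7), each real coordinate of $J_1Z$ or $VZ$ has the form $\langle Y,Z\rangle$, with $Y$ deterministic, $\|Y\|_2\le C$ and $\|Y\|_\infty\le C\log L$. Lemma 2 and (6) give the following parameters.

| Condition | Bound on the mean | $\beta$ | $v$ | $s$ |
|---|---|---|---|---|
| (E1) | $0$ | $C\log L$ | $C$ | $cr\log L$ |
| (E2) | $C\rho^2$ | $2$ | $C\rho^2$ | $\rho^2$ |
| (E3) | $1/(32\Gamma^2)$ | $\rho^{-2}$ | $C\rho^{-2}$ | $1/(32\Gamma^2)$ |
| (E4) | $C\rho$ | $C\rho^{-1}\log L$ | $C$ | $\rho$ |

There are $O(L)$ scalar averages, and $L\rho^2=L^{2\epsilon}$. So the total failure probability is negligible.

*(i)* Split $Z$ according to whether $\bar w_l\le w_0$. The first part has $\|\cdot\|_2\le w_0\|\Delta\|_2$. By (E3) and Cauchy–Schwarz, the second has $\|\cdot\|_1\le\|\Delta\|_2/(4\Gamma)$. Both claims now follow from (7).

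In particular, $J_1D$ has norm at most $1/2$ for $\|\cdot\|_2$. On $\mathcal E(x_0)$ define
$$\Delta^0=(I-J_1D)^{-1}J_1\zeta,\qquad \xi=V\zeta+VD\Delta^0,$$
and put $\xi=0$ elsewhere. By (E1), (i) and (7), $|\xi|\le Cr\log L$.

*(ii)* Let $\Delta=R-\bar R$ and $Z=Q-B(\bar R)$. Combining (8) and (9) gives
$$\Delta=U(y-x_0)+J_1\zeta+J_1Z+O(\rho^2),\tag{11}$$
with the error measured in $\|\cdot\|_\infty$. At noncritical links, $|Z_l|\le\bar w_l|\Delta_l|$ by Lemma 2(i). At critical links, $|Z_l|\le2=e_l$. By (i), (E1), (E2) and (7),
$$\|\Delta\|_2\le Cr\log L+\tfrac12\|\Delta\|_2 .$$
Hence $\|\Delta\|_2$ and $\|Z\|_1$ are at most $Cr\log L$. Returning to (11), we get $\|\Delta\|_\infty\le Cr\log^2L\le\rho$.

The definition of $e_l$ and (E2) now give $\|Z-D\Delta\|_1\le C\rho^2$. Therefore, with errors in $\|\cdot\|_2$,
$$(I-J_1D)\Delta=U(y-x_0)+J_1\zeta+O(\rho^2).$$
Let $\Delta^1=\bar R'(x_0)(y-x_0)$. Differentiating (8) and using (E4) gives
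$$(I-J_1D)\Delta^1=U(y-x_0)+O(r\rho).$$
Thus $\|\Delta-\Delta^0-\Delta^1\|_2\le C\rho^2$. Using (i), (7) and (E4) again,
$$VQ=V\bar B(\bar R)+V\zeta+VZ=V\bar B(\bar R)+V\bar B'(\bar R)\Delta^1+\xi+O(\rho^2).$$
The first two terms on the right are the first-order Taylor expansion of $y+f(y)$ at $x_0$. Its error is $O(r^2)$, which proves (10). ∎

## VI. Existence of Exact Equilibria

*Proof of Theorem 1.* Partition $\mathbb R^k$ into cubes of diameter $r$, and keep the $O(L^{k/2})$ cubes that meet the closed unit ball. If $k=0$, there is one cube, and we give it volume one. Every relaxed equilibrium has $|VQ|\le1$, so $VQ$ lies in a retained cube.

For the cube with center $x_0$, let $\mathcal A(x_0)$ be the event that the following all hold:

- $\mathcal E(x_0)$ occurs;
- some relaxed equilibrium $Q$ has $VQ$ in the cube;
- some link is critical at $x_0$.

Let $\mathcal G$ be the event that every $\mathcal E(x_0)$ occurs and no $\mathcal A(x_0)$ occurs.

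Suppose that $\mathcal G$ holds, and let $Q$ be a relaxed equilibrium with $VQ$ in the cube of $x_0$. No link is critical at $x_0$. Lemma 3(ii) applies with $y=VQ$ and $R=R(Q)$, and gives
$$|R_l(Q)-\bar R_l|\le\rho\le1/w_l\quad\text{for every }l.\tag{12}$$
By Lemma 2(i), no link is tied. It remains to bound $\sum_{x_0}\Pr\mathcal A(x_0)$.

Call $x_0$ *relevant* if $\mathcal A(x_0)$ is nonempty. Applying Lemma 3(ii) with $y=VQ$ to any outcome in $\mathcal A(x_0)$ yields the deterministic facts
$$|f(x_0)|\le\rho,\qquad \bar R_l(x_0)\in\mathcal R\quad\text{for all }l.\tag{13}$$
For relevant $x_0$, define the deterministic set
$$\mathcal Z(x_0)=\{f(y)+z:\ |y-x_0|\le2r,\ |z|\le C_2\rho^2\}.$$

**Step 1: A transformation of the direct channels.** Fix a relevant $x_0$. For $u\in\mathbb R^k$ with $|u|\le r$, put
$$T_l=\big(\bar R_l+(Uu)_l\big)^{1/2}\bar R_l^{-1/2},\qquad H_l^u=T_lH_l .$$
The matrices $T_l$ are deterministic, and $\|T_l-I\|\le Cr$ by (7) and (13). We regard events as sets of channel tuples $H=(H_l)$. We claim that every event $\mathcal S$ satisfies
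$$\Pr(H^u\in\mathcal S)\le L^\epsilon\Pr(H\in\mathcal S)+\text{negligible}.\tag{14}$$

Let $\mu_T$ be the Gaussian density of $TH_l$, and fix $p>1$. The integral $\int\mu_T^p\mu_I^{1-p}$ is finite and smooth for $T$ near $I$, uniformly over the parameters in A1. By Jensen's inequality it is at least $1$, and it equals $1$ at $T=I$. It is therefore at most $1+C_p\|T-I\|^2$.

By independence, the likelihood ratio $\Lambda$ of $H^u$ with respect to $H$ satisfies $\mathbb E\Lambda^p\le(1+C_pr^2)^L\le e^{C_p}$ for large $L$. Hence
$$\mathbb E[\Lambda\mathbf 1_{\mathcal S}]\le L^\epsilon\Pr(\mathcal S)+e^{C_p}L^{-\epsilon(p-1)} .$$
As $p$ is arbitrary, (14) follows.

**Step 2: The probability for one cube.** Let $H\in\mathcal A(x_0)$, with relaxed equilibrium $Q$ and $R=R(Q)$. Put $R_l^u=T_lR_lT_l^H$. We have $T_l\bar R_lT_l^H=\bar R_l+(Uu)_l$ and $\|R-\bar R\|_\infty\le Cr\log^2L$. Therefore
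$$\|R^u-R-Uu\|_\infty\le Cr^2\log^2L\le\rho^2 .$$
In particular $R_l^u\in\mathcal R$. Also,
$$(H_l^u)^H(R_l^u)^{-1}H_l^u=H_l^HR_l^{-1}H_l .$$
Thus, for the channels $H^u$, we have $Q_l\in\mathcal B_l(R_l^u)$, and the pair $(Q,R^u)$ satisfies (9) with $y=VQ+u$. If $H^u\in\mathcal E(x_0)$, then (10) gives
$$-u-\xi(H^u)\in\mathcal Z(x_0).$$

Next, the transformation moves $X=S(\bar R_l)H_l$ by at most $Cr|X|$. Since $\gamma$ is $2$-Lipschitz, (4) gives $1/w_l(H^u)\le2/w_l(H)+Cr$. Some link is critical for $H$, so $H^u$ belongs to
$$\mathcal T=\{w_l>1/(3\rho)\text{ for some }l\}.$$
By Lemma 2(ii), $\Pr\mathcal T\le CL\rho^3$.

We have shown that $H\in\mathcal A(x_0)$ implies
$$H^u\in\mathcal E(x_0)^c\cup\big(\mathcal T\cap\{-u-\xi\in\mathcal Z(x_0)\}\big).$$
By (14), for every $|u|\le r$,
$$\Pr\mathcal A(x_0)\le L^\epsilon\Pr\big(H\in\mathcal T,\ -u-\xi(H)\in\mathcal Z(x_0)\big)+\text{negligible}.$$
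For fixed $H$, the vectors $u$ satisfying the last condition have volume $\operatorname{vol}\mathcal Z(x_0)$. Averaging over the ball $|u|\le r$ gives
$$\Pr\mathcal A(x_0)\le CL^{1+\epsilon}\rho^3\,r^{-k}\operatorname{vol}\mathcal Z(x_0)+\text{negligible}.\tag{15}$$

**Step 3: Summing over the cubes.** We claim that
$$\sum_{x_0\text{ relevant}}\operatorname{vol}\mathcal Z(x_0)\le CL^{3k\epsilon}r^k .\tag{16}$$
This is trivial for $k=0$. Otherwise, consider the sets
$$(\text{cube of }x_0)\times\rho^{-1}\mathcal Z(x_0)\subset\mathbb R^{2k}.$$
They are disjoint. By (13) and the bound on $f'$, they lie in a ball of radius $C$.

Cover $\{|x|\le2\}$ by $CL^{k\epsilon}$ balls of radius $L^{-\epsilon}$. On each ball, the Taylor polynomial $\pi$ of $f$ of degree $\lceil1/\epsilon\rceil$ satisfies $|f-\pi|\le C/L\le C\rho^2$. A point $(x,(f(y)+z)/\rho)$ of one of the product sets is therefore within $C\rho$ of $(y,\pi(y)/\rho)$ for one of these polynomials.

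Graphs of polynomial maps of a fixed degree form a semialgebraic family of codimension $k$ in $\mathbb R^{2k}$. The constant in Fact 1 does not depend on their coefficients. So the union of the product sets has volume at most $CL^{k\epsilon}\rho^k$, that is,
$$c\,r^k\rho^{-k}\sum_{x_0}\operatorname{vol}\mathcal Z(x_0)\le CL^{k\epsilon}\rho^k .$$
Since $\rho=L^\epsilon r$, this is (16).

Finally, (15) and (16) give
$$\Pr(\mathcal G^c)\le CL^{1+\epsilon+3k\epsilon}\rho^3=CL^{-1/2+(3k+4)\epsilon}.$$
The bound $k_0$ does not depend on $\epsilon$, so we may choose $\epsilon\le\eta/(3k_0+4)$. Enlarging $C$ covers small $L$. ∎

## VII. Pinned Iterative Semantic Water-filling

### A. Algorithmic Solution

The splitting of Section V suggests holding the $k$ averages $VQ$ at a prescribed value $x$, which we call the *pin*.

**Algorithm 1.** The input is $x\in\mathbb R^k$ and any covariance profile $Q^{(0)}$ with unit traces. For $i=0,1,2,\dots$:

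1. The network computes and broadcasts the $k$ averages $VQ^{(i)}$.
2. Link $l$ measures $R_l(Q^{(i)})$ and forms $R_l^{(i)}=R_l(Q^{(i)})+\big(U(x-VQ^{(i)})\big)_l$.
3. Link $l$ applies semantic water-filling to $S(R_l^{(i)})H_l$, breaking ties arbitrarily. The resulting covariance is $Q_l^{(i+1)}$.

Computing $U$ and $V$ requires the cross channels, but not the direct channels or the semantic weights. Afterwards each link needs only its own components. For $k=0$, the algorithm is the uncoordinated Jacobi iteration of [1] with unit step size.

### B. Convergence Analysis

**Theorem 2.** *Assume A1 and A2, and let $\eta>0$. With probability at least $1-CL^{-1/2+\eta}$, an equilibrium exists and the following hold. Here $k\le k_0(N,\Gamma)$ and $C=C(N,\Gamma,\eta)$.*

*(i) For every equilibrium covariance profile $Q^\star$, every pin $x$ and every starting point,*
$$\|Q^{(i)}-Q^\star\|_1\le C\big(2^{-i}+|x-VQ^\star|\big).\tag{17}$$
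*In particular, $Q^\star$ is determined by $VQ^\star$.*

*(ii) If $\|J\|\le\kappa$, the equilibrium covariance profile is unique. Uncoordinated water-filling converges to it geometrically from every starting point.*

*(iii) Let $0<\delta\le1/2$ and $\lambda=\delta^{-1}\log L$. A search over pins finds, within $C\lambda^k\log\lambda$ rounds, pre-equalizers under which every link obtains at least $1-2\delta$ times its best-response payoff.*

*Proof.* Work on $\mathcal G$. Put $x^\star=VQ^\star$ and $R^\star=R(Q^\star)$, and let $x_0$ be the center of the cube containing $x^\star$. No link is critical at $x_0$. By (12) and Lemma 2(i),
$$|Q_l^{(i+1)}-Q_l^\star|\le\bar w_l|R_l^{(i)}-R_l^\star| .$$
Moreover, $R^{(i)}-R^\star=U(x-x^\star)+J_1(Q^{(i)}-Q^\star)$. Lemma 3(i) gives
$$\|R^{(i+1)}-R^\star\|_2\le\Gamma|x-x^\star|+\tfrac12\|R^{(i)}-R^\star\|_2,\qquad \|Q^{(i+1)}-Q^\star\|_1\le C\|R^{(i)}-R^\star\|_2 .$$
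Since $\|R^{(0)}-R^\star\|_2\le\Gamma|x-x^\star|+2\Gamma$, this proves (i). Part (ii) is the case $k=0$.

For (iii), try each pin in a $(c/\lambda)$-net of the unit ball for $C\log\lambda$ rounds. Stop as soon as
$$\|R(Q^{(i+1)})-R^{(i)}\|_\infty\le\delta .$$
By (5), (7) and (17), the left side is at most $C\log L\,(2^{-i}+|x-x^\star|)$. So the test succeeds for some pin.

When it succeeds, $R_l^{(i)}\in\mathcal R$. Also $(1-\delta)R_l\preceq R_l^{(i)}\preceq(1+\delta)R_l$, where $R_l=R_l(Q^{(i+1)})$. The map $Y\mapsto I-(I+Y)^{-1}$ is operator monotone. Scaling $Y$ by $s>0$ scales each eigenvalue of its image by a factor between $1$ and $s$.

Hence, for every $F_l$, the payoff against $R_l^{(i)}$ is between $(1+\delta)^{-1}$ and $(1-\delta)^{-1}$ times the payoff against $R_l$. Each link is optimal against $R_l^{(i)}$. Against $R_l$, it therefore obtains at least the fraction $(1-\delta)/(1+\delta)\ge1-2\delta$ of the optimum. ∎

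**Remark 2.** The sufficient condition for convergence in [1] deteriorates with the condition number of the semantic cross-covariance. Under A1 and A2, the threshold $\kappa$ and the rate in (17) do not depend on the semantic weights.

## VIII. Role of the Assumptions

Both examples below use the familiar obstruction of an odd cycle of players who avoid each other. Indices along the cycle are taken modulo $3$, and $n=N=2$.

**Proposition 1.** *Take three links with $H_{l-1,l}=\sqrt g\,I$, where $g>0$, and all other cross channels zero. There is no pure equilibrium in either of the following cases:*

*(a) $H_l=I$ and $P_l=\operatorname{diag}(3,1)$;*

*(b) $H_l=h_lI$ with $h_l\ne0$, and $P_l=\operatorname{diag}(1,0)$.*

*Nonexistence persists under all sufficiently small perturbations of the channels.*

*Proof.* Every best response uses one stream. This is clear in (b). In (a), an active second stream would give $1+t_1^2\ge\theta\sigma_1t_1\ge3\theta\sigma_2t_2\ge3$, whereas $t_1\le1$.

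So at an equilibrium each $Q_l$ is a rank-one projection. The best response to $I+gQ_{l-1}$ is $Q_l=I-Q_{l-1}$. Going around the cycle gives $Q_1=I-Q_1$, which is impossible.

Strategy sets are compact and payoffs are continuous. Hence the channels that admit an equilibrium form a closed set, which proves the last claim. ∎

Case (b) describes single-antenna links over two uses of the same channel. Taking $g=1/L$ and adding isolated links shows that Theorem 1 fails for unperturbed repeated channels.

By the last claim, a triangle with fixed $g$ and Rayleigh direct channels has no equilibrium with positive probability. A network of $L/3$ independent triangles then has an equilibrium with exponentially small probability. So A2 cannot be replaced by a bound on the aggregate interference, however small.

The next example shows that many links with independent continuous fading are not enough without level repulsion.

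**Proposition 2.** *Divide $L=3q$ links into three equal groups. Each transmitter in group $i$ reaches each receiver in group $i+1$ through $\sqrt{g/q}\,I$, where $g>0$. All other cross channels vanish, so A2 holds. Let $P_l=\operatorname{diag}(1,0)$ and $H_l=\operatorname{diag}(h_{l,1},h_{l,2})$, where the entries are positive and their squares are independent standard exponentials. As $L\to\infty$, the probability that a pure equilibrium exists tends to*
$$\Big(1+\frac{g^3}{(2+g)^3}\Big)^{-1}<1 .$$

*Proof.* At an equilibrium, let $\Theta_i$ be the average covariance of group $i$. Group $i+1$ sees $R=I+g\Theta_i$. Suppose that $[\Theta_i]_{12}\neq0$. The off-diagonal entry of $H_l^HR^{-1}H_l$ is a negative multiple of it, and so is that of the top eigenprojection. Thus $[\Theta_{i+1}]_{12}$ is a negative multiple of $[\Theta_i]_{12}$. This is impossible around an odd cycle, so every $\Theta_i$ is diagonal.

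Almost surely the ratios $h_{l,1}/h_{l,2}$ are distinct, so at most one link per group is tied. All other links of the group have diagonal covariances, and therefore so does that link. Hence every link uses a single coordinate.

Suppose that $a\in\{0,\dots,q\}$ links of group $i$ use the first coordinate. Almost surely no such $a$ causes a tie. The number $\psi_i(a)$ of links in the next group that prefer the first coordinate is binomial, with parameters $q$ and
$$\pi(a)=\frac{1+g(1-a/q)}{2+g}.$$
The maps $\psi_i$ are independent and nonincreasing. Equilibria correspond to fixed points of $\psi_3\circ\psi_2\circ\psi_1$, and a nonincreasing map has at most one. The probability of existence is therefore $\operatorname{tr}\Pi^3$, where $\Pi(a,a')=\Pr(\psi_1(a)=a')$.

The operator $\Pi$ sends the falling factorial $(a)_j$ to $(q)_j\,\pi(a)^j$. It is thus triangular on polynomials of degree at most $q$. Its eigenvalues are $(-\beta)^j(q)_j/q^j$ for $0\le j\le q$, where $\beta=g/(2+g)$. By dominated convergence, $\operatorname{tr}\Pi^3\to\sum_{j\ge0}(-\beta^3)^j=(1+\beta^3)^{-1}$. ∎

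## IX. Conclusions

The latent space alignment game need not have a pure equilibrium. In large networks with unstructured Gaussian fading on the direct links and no dominant interferer, it has one with probability $1-L^{-1/2+o(1)}$. This holds for all semantic weights and every fixed level of aggregate interference.

The result is asymptotic, and we have not estimated the constants for practical network sizes. We do not know whether the exponent $1/2$ is optimal. We prove convergence without coordination only when $\|J\|\le\kappa$. Real-valued channels, whose ties have codimension two, lie just outside the reach of the argument.

## Appendix A

*Proof of Lemma 1.* *(i)* We use the following trace inequality [20]. For Hermitian $A,B$, the trace $\operatorname{tr}(AB)$ is at most the inner product of their decreasingly ordered eigenvalues. Equality holds exactly when they have a common ordered eigenbasis.

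Put $A=X^HX$ and $Y=A^{1/2}FF^HA^{1/2}$, and let $s_1\ge\dots\ge s_n$ be the eigenvalues of $Y$. The nonzero ones are also those of $F^HAF$. The trace inequality gives
$$p_l\le\sum_m\frac{\sigma_m^2s_m}{1+s_m},\qquad 1\ge\operatorname{tr}(A^{-1}Y)\ge\sum_m\frac{s_m}{t_m^2}.$$
So $p_l$ is at most the maximum of
$$\sum_m\frac{\sigma_m^2t_m^2\varphi_m}{1+t_m^2\varphi_m}\qquad\text{over }\varphi\ge0,\ \ \sum_m\varphi_m\le1 .$$
The terms with $\sigma_mt_m>0$ are strictly increasing and strictly concave, and the other terms vanish. The maximizer is therefore unique, and the optimality conditions give (3).

The bound is attained by $F=\sum_{\varphi_m>0}\sqrt{\varphi_m}\,v_mq_m^H$, where the $q_m$ are ordered right singular vectors of $P_l$. Conversely, optimality forces $s_m=t_m^2\varphi_m$ and equality in the trace inequality for $-A^{-1}$ and $Y$. This gives $FF^H=\sum_m\varphi_mv_mv_m^H$ for an ordered eigenbasis of $A$.

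*(ii)* Semialgebraicity follows from the Tarski–Seidenberg theorem. On $\{\gamma>0\}$ the eigenprojections are smooth, and the unique maximizer $\varphi$ is continuous. Along a line segment in this set, $\varphi$ is piecewise $C^1$, with finitely many changes of the active set $\{m:\varphi_m>0\}$. It suffices to bound derivatives on each piece.

We have $|v_i^H\dot Av_m|\le(t_i+t_m)|\dot X|$. First-order perturbation theory divides this by $|t_i^2-t_m^2|$. So each eigenprojection moves with speed at most $C|\dot X|/\gamma$.

If one stream is active, then $\dot\varphi=0$. Otherwise streams $1$ and $2$ are active. For active $m$, put $y_m=\theta\sigma_m/t_m=\varphi_m+t_m^{-2}$. Then
$$\dot\varphi_m=y_m\frac{\dot\theta}{\theta}+(2t_m^{-2}-y_m)\frac{\dot t_m}{t_m},\qquad |2t_m^{-2}-y_m|\le y_m\le1+t_m^{-2}.$$
Since $\sum_m\dot\varphi_m=0$ and $|\dot t_m|\le|\dot X|$,
$$\sum_m|\dot\varphi_m|\le C|\dot X|\sum_{m\text{ active}}(t_m^{-1}+t_m^{-3}).\tag{18}$$
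An active stream has $\theta\sigma_mt_m\ge1$, so
$$t_1/t_m\le\theta\sigma_1t_1\le1+t_1^2 .\tag{19}$$
Taking $m=2$ gives $\gamma\le t_1-t_2\le\min\{t_1,t_1^3\}$. By (19), each summand on the right of (18) is at most $2(1+t_1^2)^3/\gamma$. This proves (ii). ∎

For the rate game of Remark 1, the payoff is $\sum_m\log(1+s_m)$, with at most $d_l$ nonzero terms. The same argument gives (i), with $\varphi_m=[\theta-t_m^{-2}]_+$ for $m\le d_l$ and $\varphi_m=0$ otherwise. Differentiating gives (18). Active streams satisfy $t_m^{-2}\le\theta\le1+t_1^{-2}$, so again $t_1/t_m\le1+t_1^2$. Part (ii) follows as before.

## Appendix B

*Proof of Lemma 2.* Choose $C_1$ such that $|S(R)H_l-S(\tilde R)H_l|\le C_1|X|\,|R-\tilde R|$ for all $R,\tilde R$. Take $C_0\ge12C_1$. Recall that $\gamma$ is $2$-Lipschitz and that $\gamma(X)\le|X|$.

*(i)* Suppose first that $|\tilde R-R|\le2/w$. Both $S(R)H_l$ and $S(\tilde R)H_l$ lie in the ball of radius $\gamma(X)/4$ around $X$. On this ball, the gap is at least $\gamma(X)/2$ and the norm is at most $2|X|$. So there is no tie, and Lemma 1(ii) gives the claim once $C_0$ is large enough. If $|\tilde R-R|>2/w$, the claim follows from $|\tilde Q-B_l(R)|\le2$.

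*(ii)* Identify $\mathbb C^{N\times n}$ with $\mathbb R^\nu$, where $\nu=2Nn$, and let $\Sigma=\{\gamma=0\}$. By polar decomposition, a matrix in $\Sigma$ is an isometry times a Hermitian matrix with a repeated eigenvalue. The isometries have dimension $\nu-n^2$, and such Hermitian matrices have dimension $n^2-3$ [14]. Thus $\dim\Sigma\le\nu-3$. Merging two adjacent singular values shows that $\operatorname{dist}(X,\Sigma)\le\gamma(X)$.

Consider the shells $a-1\le|X|<a$ for $a=1,2,\dots$. On such a shell, $w>s$ implies $\operatorname{dist}(X,\Sigma)\le C_0(1+a)^7/s$. By Fact 1,
$$\Pr(w>s)\le C\sum_{a\ge1}e^{-c(a-1)^2}a^{\nu-3}\big(a^7/s\big)^3\le Cs^{-3}.$$

*(iii)* The bounds $\|D\|\le w$ and $e\le2$ follow from (i).

Let $\phi$ be an entry of the real Jacobian of $b$, set to zero where the Jacobian does not exist. It is semialgebraic in $(\sigma,X)$. Write $\operatorname{osc}_h\phi(X)$ for its oscillation on the closed ball of radius $h$ around $X$. We first show that, for $a\ge1$,
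$$\int_{\{|X|\le a,\ \gamma(X)\ge4h\}}\operatorname{osc}_h\phi(X)\,dX\le Ca^{\nu+4}h .\tag{20}$$

Split the domain into layers $\beta\le\gamma(X)<2\beta$, where $\beta=4h,8h,\dots$ and $\beta\le a$. By Fact 1 applied to $\Sigma$, a layer is covered by $C(a/\beta)^{\nu-3}$ balls of radius $\beta$. Within distance $h$ of the layer, Lemma 1(ii) gives $|\phi|\le Ca^6/\beta$.

Let $\mathcal Z_s$ be the boundary of $\{\phi>s\}$. These sets form a semialgebraic family in $(\sigma,s)$, and each has dimension at most $\nu-1$. A ball on which $\phi$ takes values on both sides of $s$ must meet $\mathcal Z_s$. Hence, on the layer,
$$\operatorname{osc}_h\phi(X)\le\int_{|s|\le Ca^6/\beta}\mathbf 1\{\operatorname{dist}(X,\mathcal Z_s)\le h\}\,ds .$$
Apply Fact 1 to $\mathcal Z_s$ in each covering ball. The integral over the layer is at most
$$C\,\frac{a^6}{\beta}\Big(\frac a\beta\Big)^{\nu-3}\beta^{\nu-1}h=Ca^{\nu+3}\beta h .$$
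Summing over $\beta$ proves (20).

Now let $a-1\le|X|<a$ and $w\le1/\rho$, and put $h=C_1a\rho$. Then $\gamma(X)\ge C_0a\rho\ge4h$. For $|\Delta|\le\rho$, the matrix $\tilde X=S(\bar R+\Delta)H_l$ lies within $h$ of $X$. Since $b$ is Lipschitz on that ball,
$$|b(\tilde X)-b(X)-b'(X)(\tilde X-X)|\le Ch\sum_\phi\operatorname{osc}_h\phi(X).$$
Also, $\tilde X-X$ differs from its linearization in $\Delta$ by at most $C\rho^2|X|$. Thus
$$e\le Ch\sum_\phi\operatorname{osc}_h\phi(X)+Cw\rho^2 .$$
Integrating with (20) and (ii) gives
$$\mathbb Ee\le C\rho^2\sum_{a\ge1}e^{-c(a-1)^2}a^{\nu+6}+C\rho^2\,\mathbb Ew+2\Pr(w>1/\rho)\le C\rho^2 .$$

Finally, for $|\Delta|=\rho$, taking expectations gives
$$|\bar B_l(\bar R+\Delta)-\bar B_l(\bar R)-(\mathbb ED)\Delta|\le\mathbb Ee\le C\rho^2 .$$
Comparing with the Taylor expansion of $\bar B_l$ yields $\|\mathbb ED-\bar B_l'(\bar R)\|\le C\rho$. ∎
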